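\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\wm}{\omega_{max}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Superoscillations from a Single Sinc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square integrable signal of any given positive bandwidth can take
arbitrary values at finitely many distinct times. This is Kempf's
theorem on generic superoscillations. We prove it by writing down such
a signal in terms of one sinc function. The formula is checked with
the inequality $|\sin x|<|x|$ for real $x\neq 0$ and the rule that
bandwidths add under multiplication. No linear system is solved, no
polynomial growth has to be compensated, and no scale has to be
adjusted to the positions of the points. The same argument works in
any dimension. We also give a short derivation of the accompanying
uncertainty relation, $\Delta T>1/(4\wm)$, for the Nyquist rate
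samples of a nonzero strictly bandlimited signal.
\end{abstract}

\section{Introduction}

A function which contains no frequency above $\wm$ may nevertheless
oscillate much faster than $\wm$ on a finite interval. Such
superoscillations became widely known through the work of Aharonov et
al.\ \cite{aharonov} and Berry \cite{berry}. In \cite{kempf}, Kempf
showed how general the phenomenon is: however small the positive
bandwidth, the amplitudes of a signal can be prescribed freely at any
finite set of times. A 1Hz signal can thus agree with a recording of a
symphony at as many instants as one cares to list. In information
theory, the problem of fitting a bandlimited signal to given points
had been studied earlier by Yen \cite{yen} and Levi \cite{levi}.

We will mostly speak of signals, times and bandwidths. In field theory
these correspond to fields, positions and ultraviolet cut-offs.

The proof in \cite{kempf} proceeds through the self-adjoint extensions
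of a time operator, a sampling expansion, a rank criterion and a
Vandermonde determinant. Later constructions lead to much shorter
proofs. We recall them in Sec.~\ref{earlier}, since they are the ones
with which a new proof should be compared. We then make two points.

Firstly, and mainly, we prove the theorem in Sec.~\ref{main} with one
explicit formula. The idea is to use the place where the sinc function
$s$ equals one. There is only one such place, so $1-s$ has exactly one
real zero. Multiplying a signal by a translate of $1-s$ therefore
creates a zero at a chosen time and at no other time. It keeps the
energy finite, and it can be made to cost as little bandwidth as we
like.

Secondly, for completeness, we derive in Sec.~\ref{unc} the
uncertainty relation of \cite{kempf} for nonzero strictly bandlimited
signals of constant bandwidth. The idea used there is due to Martin
and Kempf \cite{martin}, and we only free it from operator theory.

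\section{Earlier constructions of superoscillations}
\label{earlier}

The shortest routes to the theorem that we know are of three kinds.

\medskip\noindent
{\it Sums.} One seeks the signal as a linear combination of sinc
functions centered at the prescribed times $t_1,\dots,t_N$, see
\cite{yen,levi,kf}. The coefficients solve a linear system whose
matrix is the Gram matrix of $N$ plane waves. To invert it, one has to
prove that these plane waves are linearly independent on the band.

\medskip\noindent
{\it Polynomials with an envelope.} Chremmos and Fikioris \cite{cf},
and \v{S}oda and Kempf \cite{sk}, multiply a polynomial by a
bandlimited envelope, such as a high power of a sinc or the Fourier
transform of a smooth bump function. Their aim is approximation, but
together with Lagrange interpolation the method gives exact values.
One either keeps the zeros of the envelope away from the $t_i$, or
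centers one envelope at each $t_i$. In both cases one has to prove
that multiplication by the unbounded polynomial leaves the envelope
bandlimited and square integrable. This requires enough smoothness of
its spectrum, or enough decay in time, for the degree at hand.

\medskip\noindent
{\it Products.} Chojnacki and Kempf \cite{ck} multiply $N$ sines or
sincs of bandwidth $\wm/N$, shifted so that their zeros lie close
together. This prescribes zeros. To prescribe values, one normalizes
and adds such products, as in trigonometric interpolation and in Yen's
formula for recurrent nonuniform sampling \cite{yen}. However, each
factor brings infinitely many unwanted zeros. Its frequency must
therefore be chosen, depending on the $t_i$, so that none of these
zeros spoils the normalization.

\medskip
The work closest to ours is \cite{ck}, from which we take the division
of the bandwidth among $N$ factors. The shape of our formula is
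Lagrange's, and it is well known that the differences $t-t_j$ in
Lagrange's formula may be replaced by any function of $t$ and $t_j$
which vanishes exactly when $t=t_j$, see e.g.\ \cite{cl}. What we add
is the choice of $1-s$ for this function, with the same $s$ serving as
the envelope. We are not aware of an earlier use of this choice.

\section{How little is needed to steer a signal through given points?}
\label{main}

\subsection{Definitions}

For $W>0$, a {\it signal of bandwidth} $W$ is a function
\begin{equation}
\phi(t)=\int d\omega\;\tilde\phi(\omega)\,e^{-2\pi i\omega t},
\qquad t\in\R,
\label{def}
\end{equation}
whose spectrum $\tilde\phi$ is square integrable and vanishes for
$|\omega|>W$. In particular, $\tilde\phi$ is integrable. We write
$H_W$ for the set of these signals. Up to the normalization of the
Fourier transform, this is the definition in \cite{kempf}.

Clearly $H_W$ is a vector space and grows with $W$. It contains the
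translates of its elements, since a translation multiplies the
spectrum by a phase.

\subsection{Proposition}

{\it Let $\wm>0$ and $N\ge1$. Let $t_1,\dots,t_N$ be distinct real
times and let $a_1,\dots,a_N$ be complex amplitudes. Then there is a
signal $\phi\in H_{\wm}$ with $\phi(t_k)=a_k$ for $k=1,\dots,N$.
Namely, with
\[
b=\frac{\wm}{N},\qquad s(t)=\frac{\sin(2\pi bt)}{2\pi bt},
\qquad s(0)=1,
\]
one can take}
\begin{equation}
\boxed{\;\phi(t)=\sum_{i=1}^N a_i\,s(t-t_i)
\prod_{j\neq i}\frac{1-s(t-t_j)}{1-s(t_i-t_j)}\;}
\label{formula}
\end{equation}

The existence statement is the full proposition of
\cite[Sec.~3.2]{kempf}. Note that $\phi$ is real if the $a_i$ are.

\subsection{Proof}
\label{proof}

We check first the amplitudes of $\phi$ and then its bandwidth.

\subsubsection*{The amplitudes}

No denominator in Eq.~\ref{formula} vanishes, because $|\sin x|<|x|$
for real $x\neq0$. At $t=t_k$, each term with $i\neq k$ contains the
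factor $1-s(0)=0$, while the term with $i=k$ equals $a_k$. Thus
$\phi(t_k)=a_k$.

\subsubsection*{The bandwidth}

We have $s\in H_b$, since
$s(t)=\frac1{2b}\int_{-b}^{b}d\omega\,e^{-2\pi i\omega t}$.
Further, bandwidths add under multiplication. Indeed, for $f\in H_U$
and $g\in H_V$, Fubini's theorem gives
\[
f(t)g(t)=\int d\omega\;e^{-2\pi i\omega t}
\int d\nu\;\tilde f(\nu)\,\tilde g(\omega-\nu).
\]
The inner integral vanishes for $|\omega|>U+V$ and is bounded, by the
Cauchy--Schwarz inequality. Hence $fg\in H_{U+V}$.

When multiplied out, Eq.~\ref{formula} is a linear combination of
products of at least one and at most $N$ translates of $s$. Therefore
$\phi\in H_{Nb}=H_{\wm}$. \hfill$\Box$

\subsection{What has been saved?}

Let us compare with the three routes of Sec.~\ref{earlier}. The linear
independence of plane waves, on which the first route and the proof in
\cite{kempf} rest, has not been used in any form.

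The other two routes are already short, but each spends a step on
repairing a defect of the factor with which it creates zeros. The
factor $t-t_j$ has only one zero but does not map all signals to
signals. One therefore needs a suitably regular envelope and an
argument about derivatives of its spectrum. A sine or sinc factor does
map signals to signals but has too many zeros. One therefore needs to
choose its frequency so as to avoid them.

The factor $1-s(t-t_j)$ has neither defect, and both repairs drop out.
Nor has their work been moved into the rule that bandwidths add. That
rule is already the basis of the product method, and the envelope
method uses it to see that a power of a sinc is bandlimited. In our
proof, the one function $s$, fixed by $\wm$ and $N$, serves for every
configuration of $N$ times.

\subsection{Fields in any dimension, and strict bandlimits}
\label{ext}

All we needed to know about $s$ is that it lies in $H_b$ and takes the
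value $1$ exactly at the origin. Two extensions follow at once.

Let $t$ and $\omega$ range over $\R^d$, and read $\omega t$ and
$|\omega|$ as the Euclidean scalar product and norm. Choose for
$\tilde s$ any bounded, even, nonnegative function of integral one
which vanishes for $|\omega|>b$. Then $s(0)=1$, and for $t\neq0$
\[
1-s(t)=\int d^d\omega\;\tilde s(\omega)
\bigl(1-\cos(2\pi\omega t)\bigr)>0,
\]
because the cosine equals one only on a set of measure zero. The rest
of Sec.~\ref{proof} is unchanged. In field theory terms,
Eq.~\ref{formula} gives a field with cut-off $\wm$ and with prescribed
values at $N$ distinct points of $\R^d$.

Following \cite{kempf}, call $\phi\in H_{\wm}$ {\it strictly
bandlimited} if $\tilde\phi$ is smooth and vanishes for $|\omega|>c$,
for some $c<\wm$. Let us choose $\tilde s$ as above, but also smooth
and supported in a ball of radius $b'<b$ about the origin. The
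spectrum of $\phi$ is then a linear combination of convolutions of at
most $N$ smooth functions supported in that ball. It is therefore
smooth and vanishes for $|\omega|>Nb'$. Thus the prescribed values can
even be attained by a strictly bandlimited signal.

\section{Nyquist rate samples cannot be sharply peaked if the
bandlimit is strict}
\label{unc}

\subsection{The bound}

We return to one dimension. Let $\phi\in H_{\wm}$ be nonzero and
strictly bandlimited, and sample it on any Nyquist lattice
\[
\tau_n=\tau+\frac{n}{2\wm},\qquad n\in\mathbb{Z},
\]
where $\tau\in\R$. The mean and the standard deviation of the samples
are given by
\begin{equation}
\overline T=\frac{\sum_n\tau_n|\phi(\tau_n)|^2}{\sum_n|\phi(\tau_n)|^2},
\qquad
(\Delta T)^2=\frac{\sum_n(\tau_n-\overline T)^2|\phi(\tau_n)|^2}
{\sum_n|\phi(\tau_n)|^2}.
\label{moments}
\end{equation}
The uncertainty relation of \cite{kempf} states that
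\begin{equation}
\Delta T>\frac1{4\wm}.
\label{ur}
\end{equation}
In frequency space this is a form of Wirtinger's inequality, and in
\cite{kempf} it is obtained from a variational problem. We will
instead slide the lattice until $\overline T$ lies midway between two
sampling times. This is the equidistant case of the lower bound in
\cite[Theorem 3]{martin}, which we do not need to invoke.

\subsection{Proof by sliding the lattice}

For every $\tau$, the functions $e^{2\pi i\omega\tau_n}/\sqrt{2\wm}$
form an orthonormal basis of $L^2(-\wm,\wm)$. Parseval's identity
gives
\begin{equation}
\sum_n|\psi(\tau_n)|^2=2\wm\int d\omega\;|\tilde\psi(\omega)|^2
\qquad\mbox{for all }\psi\in H_{\wm},
\label{parseval}
\end{equation}
and the right-hand side does not involve $\tau$. Integration by parts
shows that $t\phi(t)$ lies in $H_{\wm}$, with spectrum
$\tilde\phi'/(2\pi i)$. In particular, the sums in Eq.~\ref{moments}
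converge absolutely and the denominators are positive.

Now keep the number $\overline T$ fixed, and apply Eq.~\ref{parseval}
to $\phi(t)$ and to $(t-\overline T)\phi(t)$. It follows that the
second quotient in Eq.~\ref{moments} may be evaluated with any $\tau$.
We take $\tau=\overline T+1/(4\wm)$. Then
\[
|\tau_n-\overline T|=\frac{|2n+1|}{4\wm}\ge\frac1{4\wm}
\qquad\mbox{for all }n,
\]
and so $\Delta T\ge1/(4\wm)$.

Equality would force all samples on this lattice to vanish, except
those with $n=0$ and $n=-1$. The samples are proportional to the
coefficients of $\tilde\phi$ in the basis above. On the band we would
thus have
\[
\tilde\phi(\omega)=e^{2\pi i\omega\tau_{-1}}
\bigl(A\,e^{i\pi\omega/\wm}+B\bigr),\qquad (A,B)\neq(0,0).
\]
This function has at most one zero in $(-\wm,\wm)$, whereas
$\tilde\phi$ vanishes near the edges of the band. Equality is
therefore impossible, which proves Eq.~\ref{ur}. \hfill$\Box$

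\section{Outlook}

We have seen that generic superoscillations follow from two familiar
facts: a sinc reaches its peak value only once, and bandwidths add.

Eq.~\ref{formula} was chosen for the ease of checking it, and it is
not economical in energy. For fixed $N$ and $\wm$, and for equidistant
times with spacing $\delta\to0$, each denominator is of order
$\delta^2$. The function which multiplies $a_i$ therefore has a norm
of order $\delta^{-2(N-1)}$. The signals of least energy, which are
found by inverting the Gram matrix, need only a norm of order
$\delta^{-(N-1)}$ for bounded amplitudes, see \cite{kf}. They remain
the better choice where the dynamic range matters.

We have also kept the bandwidth constant throughout. For the
time-varying bandwidths considered in \cite{kempf}, it would be
interesting to know whether products obey a rule which could take the
place of the addition of bandwidths.

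\end{document}
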